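# The price of online release in the privacy-utility trade-off for hidden Markov models

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user releases a distorted time-series of length $T$ and limits, at every time, its mutual information with a private series. We ask how much is lost by releasing online rather than in a batch. We assume finite alphabets, and samples that are drawn independently given the private series, each from a law set by its past and present. This includes hidden Markov models. When the distortion is a metric or a squared Euclidean distance, we prove for every $A\ge 24$ that any batch mapping can be made online at the cost of a factor $A$ in leakage and a factor $O(1+\log T/\log A)$ in distortion. A matching lower bound holds for hidden Markov models whose alphabets grow with $T$ and $A$. The best common factor is therefore $\Theta(\log T/\log\log T)$. For the Hamming (0–1) distortion, both factors can be absolute constants, and we give an explicit scheme that takes $O(|\mathcal S|^2|\mathcal X|)$ operations per sample on a hidden Markov model. Slack in the leakage is necessary: at equal privacy levels, the ratio of distortions can approach $T-1$ even for a Markov chain.**

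## I. Introduction

A smart meter or a wearable sensor reports its readings as they are produced. If the readings are correlated with something private, they must be randomized first, without knowledge of later readings. A curator who holds the finished record has an easier task, since it knows which readings will turn out to matter. The gap between the two settings tells a designer how much privacy can be gained by delaying the release.

Erdogdu and Fawaz [1] formalized this comparison, building on the static framework of [2]. They wrote the batch and online designs as convex programs, whose size is in general exponential in the horizon. They also stated that online release has no regret on a hidden Markov model (HMM), and left regret bounds for general privacy levels to later work. For mutual-information leakage, the no-regret statement fails (Section IV). So the basic question remains: is online release ever much worse than batch release, and by how much?

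**Contributions:** We answer this question for finite-alphabet models in which the private process is arbitrary and the samples are conditionally independent given it.

First, for metric and squared Euclidean distortions, we convert any batch mapping into an online one. For $A\ge24$, the leakage grows by a factor of at most $A$ and the distortion by $O(1+\log T/\log A)$, simultaneously at every time.

Second, we prove that this trade-off is optimal in the worst case. The hard instances are HMMs with high-dimensional samples, under $\ell_1$ or squared error.

Third, we remove the dependence on $T$ for the Hamming distortion. An explicit scheme comes within absolute constants of the batch optimum. On an HMM it runs one forward filter and solves no optimization problem.

**Related Work:** Online release of a Markov trace under mutual-information leakage is studied in [3] through tractable bounds, and in [4] through a Markov decision process solved numerically. A worst-case leakage measure designed for streams appears in [5]. Sequential erasure mechanisms with perfect privacy are given in [6], and are optimal among erasure mechanisms for hiding the initial state of a Markov chain [7]. In differential privacy, the gap between continual and batch release can be polynomial in $T$ [8].

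When the samples are themselves the private data, our question compares the nonanticipative rate-distortion function [9], [10] with Shannon's. The rate loss due to causality has been bounded at high resolution [11] and for stationary Gaussian sources [12]. Those bounds are additive per sample, and do not address a hidden private process.

Our proofs borrow several ideas. The upper bound adapts ball growing [13] and uses the Markov type of Hilbert space [14]. The lower bound combines an elimination argument in the spirit of online set cover [15] with quotients of the cube by linear codes, as in [16]. The Hamming scheme is inspired by Huber's clipped likelihood ratios [17] and by Duncan's relation between information and causal estimation error [18].

## II. Framework

We write $[T]=\{1,\dots,T\}$ and $X^t=(X_1,\dots,X_t)$. Logarithms are natural. Relative entropy is denoted by $\mathrm{KL}$ and total variation distance by $\mathrm{TV}$.

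### A. Setting

At time $t$, the user sees a private symbol $S_t\in\mathcal S$ and a sample $X_t\in\mathcal X$. Both alphabets are finite, and released symbols also lie in $\mathcal X$.

**Definition 1.** *A* hidden-state model *is a law of the form*
$$p(s^T,x^T)=p(s^T)\prod_{t=1}^T\mu_t(x_t|s^t).$$

The law $p(s^T)$ is arbitrary. The HMM of [1] is the case where $S^T$ is Markov and $\mu_t$ depends only on $(s_{t-1},s_t)$.

**Batch scheme:** A batch mapping is any kernel $p(u^T|s^T,x^T)$. We denote its output by $U^T$.

**Online scheme:** An online mapping is any sequence of kernels $p(y_t|s^t,x^t,y^{t-1})$. We denote its output by $Y^T$. Equivalently, each $Y^t$ is conditionally independent of $(S^T,X^T)$ given $(S^t,X^t)$. Private randomness and internal state are thus allowed. The step-by-step scheme of [1] produces one such mapping.

### B. Privacy Metric

The leakage of a release $Y^T$ at time $t$ is $I(S^t;Y^t)$. This is the log-loss gain of an adversary who may revise its beliefs about the whole past, called the adaptive attack in [1]. A mapping is $\epsilon^T$*-private* if its leakage is at most $\epsilon_t$ for every $t\in[T]$.

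### C. Distortion Metric

The distortion of a release is $\frac1T\sum_t\mathbb E\,d(X_t,Y_t)$.

**Definition 2.** *The function $d$ is* admissible *if it is a metric, or if $d(x,y)=\|\phi(x)-\phi(y)\|_2^2$ for some map $\phi$ into a Euclidean space.*

The *Hamming distortion* is $d(x,y)=\mathbf 1\{x\ne y\}$.

### D. Privacy-Utility trade-off

Let $D_b(\epsilon^T)$ and $D_o(\epsilon^T)$ be the least distortions of $\epsilon^T$-private batch and online mappings. Both minima exist by compactness. When all levels equal $\epsilon$, we write $D_b(\epsilon)$ and $D_o(\epsilon)$.

**Definition 3.** *The* price of online release $\mathcal P(T,A)$ *is the least $C$ such that*
$$D_o(A\epsilon^T)\le C\,D_b(\epsilon^T)$$
*for all hidden-state models of length $T$, all admissible distortions and all levels $\epsilon^T$.*

## III. Comparison of the batch and online schemes

All results of this section are proved in the appendix.

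### A. From batch to online

**Theorem III.1.** *Consider a hidden-state model, an admissible distortion and a batch mapping with output $U^T$. Let $A>12$ and*
$$L=1+\left\lceil\frac{\log T}{\log(A/12)}\right\rceil .$$
*There is an online mapping such that, for every $t\in[T]$,*
$$I(S^t;Y^t)\le A\,I(S^t;U^t),\qquad \mathbb E\,d(X_t,Y_t)\le 4L\,\mathbb E\,d(X_t,U_t).$$

*Suppose further that $I(S^t;U^t)\le t\epsilon$ for all $t$, where $0<\epsilon\le\log|\mathcal X|$. Then there is an online mapping with leakage at most $At\epsilon$ for which the distortion bound holds with $T$ replaced by $\epsilon^{-1}\log|\mathcal X|$ in the definition of $L$.*

The second part covers the linear levels used in the experiments of [1]. Its bound does not depend on the horizon.

The proof uses the batch mapping to define a reversible random walk on the user's current data. Each step adds a little distortion and removes some information. The online mapping stops when one more step would no longer shrink the leakage by a large factor. At that point, a fixed fraction of the leakage can be charged to the batch mapping. If it never stops, the leakage after $L$ steps is negligible. The construction uses the full batch mapping, and we do not claim that it is efficient.

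### B. A matching lower bound

**Theorem III.2.** *For every $T\ge2$ and $A\ge1$, there are an HMM with $\mathcal X=\{0,1\}^m$ and a level $\epsilon$ such that, for $d(x,y)=\|x-y\|_1=\|x-y\|_2^2$,*
$$D_b(\epsilon)\le1,\qquad D_o(A\epsilon)\ge\frac14\left\lfloor\frac{\log(T/2)}{\log(11A)}\right\rfloor .$$
*The same bounds hold for a Markov chain with $S_t=X_t$ under a suitable metric. In both cases the alphabets depend on $T$ and $A$.*

**Corollary III.3.** *Uniformly over $T\ge2$ and $A\ge24$,*
$$\mathcal P(T,A)=\Theta\!\left(1+\frac{\log T}{\log A}\right).$$
*As $T\to\infty$, the infimum of the $C$ with $\mathcal P(T,C)\le C$ is $\Theta(\log T/\log\log T)$.*

By the second part of Theorem III.2, the same trade-off describes the worst-case gap between the nonanticipative and ordinary rate-distortion functions on finite metric spaces.

### C. A constant price under Hamming distortion

Let
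$$h(u)=u\log u-u+1,\qquad \rho_\lambda(u)=\min\{h(u),\lambda|u-1|\}.$$
The parameter $\lambda>0$ is the leakage that the user would accept to avoid one error.

Fix $\lambda$ and a distribution $q$ on $\mathcal X$, and work on the support of $q$. To each distribution $\mu\ll q$, with likelihood ratio $u=\mu/q$, we attach two laws.

**Release law $\nu_\mu$:** Let $\tilde\mu(x)=\mu(x)$ where $h(u(x))\le\lambda|u(x)-1|$, and $\tilde\mu(x)=q(x)$ elsewhere. Scale down the heavier of the positive and negative parts of $\tilde\mu-q$ until their masses agree. Adding the result to $q$ gives $\nu_\mu$.

**Signal law $K_\mu$:** If $\lambda\le1$, then $K_\mu$ is Gaussian with identity covariance and mean vector
$$v_\mu(x)=\sqrt{q(x)}\,\beta(u(x)),\qquad \beta(u)=\operatorname{sgn}(u-1)\min\left\{|u-1|,\sqrt{\lambda|u-1|}\right\}.$$
If $\lambda>1$, let $\psi$ be the inverse of $v\mapsto v\max\{1,\log(1+v)/(4\lambda)\}$ on $[0,\infty)$. Then $K_\mu$ is the law on $\mathcal X\cup\{\perp\}$ with
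$$K_\mu(x)=\tfrac14\,q(x)\big(1+\psi(u(x))\big)$$
and the remaining mass on $\perp$.

---

**Algorithm 1** Filtered online scheme

**Input:** a hidden-state model and $\lambda_1,\dots,\lambda_T>0$

**for all** $t\in[T]$ **do**

1. **Predict:** set $q_t=\mathbb E[\mu_t(\cdot|S^t)\mid Z^{t-1}]$. Use $q=q_t$, $\lambda=\lambda_t$ and $\mu=\mu_t(\cdot|S^t)$ below.
2. **Release:** draw $Y_t$ given $X_t$ from a maximal coupling of $\mu$ and $\nu_\mu$.
3. **Update:** draw an internal signal $Z_t\sim K_\mu$ with fresh randomness, and update the law of $S^t$ by Bayes' rule.

---

On an HMM, only the conditional law of $(S_{t-1},S_t)$ is needed. A step then takes $O(|\mathcal S|^2|\mathcal X|)$ arithmetic operations and scalar function evaluations.

**Theorem III.4.** *For every hidden-state model, every batch mapping and every $n\in[T]$, Algorithm 1 satisfies*
$$I(S^n;Y^n)+\sum_{t\le n}\lambda_t\mathbb P(Y_t\ne X_t)\le600\Big[I(S^n;U^n)+\sum_{t\le n}\lambda_t\mathbb P(U_t\ne X_t)\Big].\tag{1}$$
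*Consequently, under Hamming distortion, $D_o(3600\,\epsilon^T)\le1800\,D_b(\epsilon^T)$ for all levels $\epsilon^T$.*

The algorithm does not need to know the batch mapping. If some batch mapping has total leakage at most $\epsilon>0$ and distortion at most $D>0$, the choice $\lambda_t=\epsilon/(TD)$ gives leakage at most $1200\epsilon$ and distortion at most $1200D$. We have not optimized the constants.

## IV. Two examples

The first example shows why some slack in the leakage is allowed.

**Proposition IV.1.** *Let $T\ge3$ and $\gamma>0$. Under Hamming distortion, there are a Markov chain with $S_t=X_t$ and a level $\epsilon$ such that*
$$D_b(\epsilon)\le\frac1{T(T-1)},\qquad D_o(\epsilon)\ge\frac{1-\gamma}{T}.$$

Theorem III.4 of [1] asserts that, on an HMM, some choice of online levels gives zero regret. Its proof chooses levels no larger than the batch levels. Proposition IV.1 shows that, for mutual-information leakage, no such choice exists in general. That proof bounds the leakage from below by $\sum_\tau I(U_\tau;S_\tau|S_{\tau-1})$ and treats the bound as attained by a product mapping. It need not be attained, because a release also carries information about earlier states. This objection does not concern the directed-information version.

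The second example shows that an assumption on the model is needed. It has zero leakage, so no factor $A$ helps.

**Proposition IV.2.** *Let $T$ be even. Under Hamming distortion, there is a law of $(S^T,X^T)$, not required to satisfy Definition 1, with $D_b(0)\le1/(2T)$ and $D_o(0)\ge1/4$.*

## V. Conclusion

For hidden-state models and admissible distortions, the worst-case advantage of batch release is unbounded but grows slowly: a factor $A\ge24$ in leakage leaves a factor $\Theta(1+\log T/\log A)$ in distortion. Under Hamming distortion the advantage is bounded by absolute constants, and a filter suffices to compete with the batch optimum. Two questions remain open. One is the price for $1<A\le12$. The other is whether absolute constants are possible for real-valued scalar samples under absolute or squared error, since our lower bound uses high dimension.

## Appendix A: Proofs

We use three standard facts.

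- The Donsker–Varadhan inequality states that $\mathbb E_Pf\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$.
- $\mathrm{KL}(P\|Q)$ is at least $2\,\mathrm{TV}(P,Q)^2$, and at least $\|\sqrt P-\sqrt Q\|_2^2$.
- Suppose that $W$ takes $M$ values, and lies with probability $p$ in a list of at most $T$ values computed from $R$. Conditioning on this event gives Fano's inequality for lists:
$$H(W|R)\le\log(2T)+(1-p)\log M.\tag{2}$$

For an online mapping in a hidden-state model, $Y^{t-1}$ is independent of $S_t$ given $S^{t-1}$. The chain rule therefore gives
$$I(S^n;Y^n)=\sum_{t\le n}I(S^t;Y_t|Y^{t-1}).\tag{3}$$

For the batch mapping under consideration, write $I_t=I(S^t;U^t)$ and $D_t=\mathbb E\,d(X_t,U_t)$. The sequence $I_t$ is nondecreasing.

**Lemma A.1.** *Let $d$ be admissible.*

*(a) If $\xi,\xi'$ are conditionally i.i.d. given $R$, and $\zeta$ is a function of $R$, then $\mathbb E\,d(\xi,\xi')\le2\,\mathbb E\,d(\xi,\zeta)$.*

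*(b) If $(V_k)$ is a finite stationary reversible Markov chain and $\xi_k=f(V_k)$, then $\mathbb E\,d(\xi_0,\xi_k)\le k\,\mathbb E\,d(\xi_0,\xi_1)$.*

*Proof:* For a metric, both parts follow from the triangle inequality. For a squared Euclidean distance, the left side of (a) is twice the expected conditional variance of $\phi(\xi)$, which is at most the right side. For (b), let $Q$ be the transition operator and $g=\phi\circ f$. Then $\mathbb E\,d(\xi_0,\xi_k)=2\langle g,(\mathrm{Id}-Q^k)g\rangle$. The operator $Q$ is self-adjoint, and $1-\theta^k\le k(1-\theta)$ for $\theta\in[-1,1]$. ∎

The next lemma is the main use of conditional independence. It replaces the batch output, which may say a great deal about $X$, by a replica that says little about the pair $(S,X)$.

**Lemma A.2** (Replica). *Consider a hidden-state model and an admissible $d$. Fix $n$, and write $S=S^n$ and $X=X^n$. There are variables $S',X_1',\dots,X_n'$, jointly distributed with $(S,X)$, such that:*

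*(i) $(S',X_t')$ has the law of $(S,X_t)$, and $\mathbb E\,d(X_t,X_t')\le2D_t$;*

*(ii) $I(S,X;S')\le I_n$;*

*(iii) the numbers $\kappa_t=I(X_t;S',X^{t-1}|S)$ satisfy*
$$\sum_{t\le n}\kappa_t\le I_n,\qquad I(X_t';S,X^{t-1}|S')\le\kappa_t.$$

*Proof:* Let $(S',X^*)$ be a conditionally independent copy of $(S,X)$ given $U^n$. Data processing gives $I(S,X;S')\le I(U^n;S')=I_n$, which is (ii).

Given $(S,S',X)$, draw $X_t'$ with fresh randomness from the conditional law of $X_t^*$ given $(S,S',X_t)$. Then $(S,S',X_t,X_t')$ has the law of $(S,S',X_t,X_t^*)$. Together with Lemma A.1(a), this gives (i).

The samples are independent given $S$, so $\kappa_t=I(X_t;S'|S,X^{t-1})$. Hence $\sum_t\kappa_t=I(X;S'|S)\le I_n$. Finally,
$$\begin{aligned}I(X_t';S,X^{t-1}|S')&=I(X_t';S|S')+I(X_t';X^{t-1}|S,S')\\&\le I(X_t;S'|S)+I(X_t;X^{t-1}|S,S')=\kappa_t.\end{aligned}$$
The first terms are equal because the two copies are exchangeable. The second terms compare by data processing, since $X^{t-1}-X_t-X_t'$ is a Markov chain given $(S,S')$. ∎

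Below, the randomness used by an online scheme is independent of the data and of the replica.

### A. Proof of Theorem III.1

Let $a=A/12>1$. Put time $t$ in epoch $j\in\mathbb Z$ if $2^{j-1}<I_t\le2^j$. The times with $I_t=0$ form an initial epoch. Each epoch is an interval.

*Construction.* Suppose that the mapping is defined before time $t$. Let $n$ be the last time in the epoch of $t$, and take the replica of Lemma A.2 for this $n$. Fix a history $y^{t-1}$ of positive probability. Up to and including (7), all laws and informations are conditional on $Y^{t-1}=y^{t-1}$.

Set $V=(S^t,X_t)$ and $V'=(S',X_t')$, and define
$$Q(v,w)=\sum_{v'}\mathbb P(V'=v'|V=v)\,\mathbb P(V=w|V'=v').$$
This kernel is reversible for the law of $V$. Starting from $V_0=V$, run it with fresh randomness to obtain $V_k=(\Sigma_k,\Xi_k)$, and let
$$i_k=I(\Sigma_0;\Xi_k).$$

Let $k$ be the first index in $\{0,\dots,L-1\}$ with $i_{k+1}\ge i_k/a$. If there is none, let $k=L$. Release $Y_t=\Xi_k$.

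Both $Q$ and $k$ are determined by $y^{t-1}$, and the walk starts at $(S^t,X_t)$. The mapping is therefore online, and $I(S^t;Y_t)=i_k$.

*One step.* The pair $(V_0,V_1)$ has the law of two conditionally independent copies of $V$ given $V'$. By Lemma A.1,
$$\mathbb E\,d(X_t,Y_t)\le L\,\mathbb E\,d(\Xi_0,\Xi_1)\le2L\,\mathbb E\,d(X_t,X_t').\tag{4}$$

Put $\eta=I(S^t;S')$ and $\kappa=I(S^t;X_t'|S')$. Data processing gives
$$i_1\le I(S^t;V')=\eta+\kappa.\tag{5}$$

Next, draw $V_{-1}=(\Sigma_{-1},\Xi_{-1})$ with fresh randomness from the law of $V$ given the actual $V'$. Then $V_{-1}-V'-V_0-V_k$ is a Markov chain, and $(V_{-1},V_0,\dots,V_k)$ is a stationary $Q$-chain. Hence
$$\begin{aligned}i_{k+1}=I(\Sigma_{-1};\Xi_k)&\le I(S';\Xi_k)+I(\Sigma_{-1};\Xi_k|S')\\&\le I(S';\Xi_k)+I(\Sigma_{-1};X_t'|S')=I(S';Y_t)+\kappa.\end{aligned}\tag{6}$$
The last equality holds because $(V_{-1},V')$ has the law of $(V,V')$.

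If $k<L$, then $i_k\le a\,i_{k+1}$ and we apply (6). If $k=L$, then $i_L\le a^{1-L}i_1\le i_1/T$ and we apply (5). In both cases,
$$i_k\le a\,I(S';Y_t)+a\kappa+\eta/T.\tag{7}$$

*Summation.* We now average over $y^{t-1}$. Inequality (4) and Lemma A.2(i) give the distortion bound $4LD_t$.

The history $Y^{t-1}$ is generated from $(S,X^{t-1})$ with independent randomness. Lemma A.2 therefore gives
$$\mathbb E\,\kappa\le I(X_t';S,X^{t-1},Y^{t-1}|S')=I(X_t';S,X^{t-1}|S')\le\kappa_t$$
and
$$\mathbb E\,\eta\le I(S,Y^{t-1};S')\le I_n.$$
It also gives
$$\sum_{t\le n}I(S';Y_t|Y^{t-1})=I(S';Y^n)\le I_n.$$
By (7), the epoch ending at $n$ contributes at most $(2a+1)I_n$ to the sum (3). In particular, the initial epoch contributes nothing. For $t$ in epoch $j$,
$$I(S^t;Y^t)\le(2a+1)\sum_{l\le j}2^l\le4(2a+1)I_t\le A\,I_t.$$

For the second part, use the stated value of $L$. When $k=L$, we have $i_L\le a^{-L}i_0\le a^{-L}\log|\mathcal X|\le\epsilon$. So (7) holds with $\epsilon$ in place of $\eta/T$. The same summation gives $I(S^t;Y^t)\le8aI_t+t\epsilon\le At\epsilon$. ∎

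### B. Proofs of Theorem III.2 and Corollary III.3

Let $b=\lfloor10A\rfloor+1$ and $L=\lfloor\log(T/2)/\log(11A)\rfloor$. We may assume that $L\ge1$. Then $b>10A$ and $T\ge2b^L$.

*The model.* Let $r=20TL$. Call the elements of $\mathcal J=[r]^{T+1}$ *keys*, and let $\Omega=[b]^{\mathcal J}$. For $F\subseteq\mathcal J$, put
$$\Omega_F=\{\omega\in\Omega:\ \omega(j)=1\text{ for all }j\in F\},$$
and write $\Omega_j=\Omega_{\{j\}}$. Under the uniform measure, $\Omega_F$ has density $b^{-|F|}$. Pairwise disjoint sets $F$ give independent events $\Omega_F$.

For a large integer $k$, let $G=(\mathbb F_2^k)^\Omega$, and let $W$ be uniform on $G$. Its entropy is $N=k|\Omega|\log2$. Let $J_1,\dots,J_T$ be independent and uniform on $[r]$, and independent of $W$. The private process is the Markov chain $S_t=(W,J^t)$.

Let $\mathcal J_t$ be the set of keys that begin with $J^t$, and put $C_t=\Omega_{\mathcal J_t}$. Then $C_t\subseteq C_T$, and $C_T$ has density $b^{-r}$.

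Let $m=|G|$, and index the coordinates of $\mathbb F_2^m$ by $G$. Define a linear map $\Pi_t:\mathbb F_2^m\to G$ as follows. Its column $g$ equals $g$ if $g$ vanishes on $\Omega_j$ for some $j\in\mathcal J_t$, and equals $0$ otherwise. Every element supported at a single point outside $C_t$ is a column. We may therefore draw the samples, independently given $S^T$, with $X_t$ uniform on the nonempty coset
$$\{x:\ \Pi_tx=W\mathbf 1_{\Omega\setminus C_t}\}.$$
This is an HMM.

*The batch mapping.* The key $j^*=(J^T,1)$ belongs to every $\mathcal J_t$. Obtain $U_t$ from $X_t$ by flipping the coordinate $g=W\mathbf 1_{\Omega\setminus\Omega_{j^*}}$. The distortion is $1$.

Given $S^T$, the $U_t$ are independent, and $U_t$ is uniform on
$$\{x:\ \Pi_tx=W\mathbf 1_{\Omega_{j^*}\setminus C_t}\}.$$
Their law depends only on $J^T$ and on the restriction of $W$ to $\Omega_{j^*}$. For large $k$, it follows that
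$$I(S^t;U^t)\le I(S^T;U^T)\le T\log r+N/b\le2N/b=:\epsilon.$$

*Online mappings.* Suppose that an online mapping has distortion at most $L/4$. Call $t$ *good* if $d(X_t,Y_t)\le L$. The expected number of other times is at most $T/4$. So, with probability at least $1/2$, at least $T/2$ times are good.

At a good time, $\Pi_tY_t-\Pi_tX_t$ is a sum of at most $L$ columns. It therefore vanishes on $\Omega_{F_t}$ for some $F_t\subseteq\mathcal J_t$ with $|F_t|\le L$. Choose $F_t$ as a function of $(J^t,X_t,Y_t)$. Then
$$\Pi_tY_t=W\quad\text{on }\Omega_{F_t}\setminus C_T.\tag{8}$$

Because the mapping is online, $J_{t+1}$ is independent of $(J^t,X_t,Y_t)$ for $t<T$. So $F_t$ meets $\mathcal J_{t+1}$ with probability at most $L/r$. Every later set $F_{t'}$ lies in $\mathcal J_{t+1}$. Hence the sets $F_t$ are pairwise disjoint, except with probability at most $TL/r=1/20$.

With probability at least $0.45$, there are thus at least $T/2$ good times, and their sets $F_t$ are disjoint. On this event, the union of the sets in (8) has density at least
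$$1-(1-b^{-L})^{T/2}-b^{-r}\ge1-e^{-1}-2^{-20}>0.63.$$

Let $p_\omega$ be the probability that $W(\omega)$ belongs to the list $\{(\Pi_tY_t)(\omega):t\in[T]\}$. The average of $p_\omega$ over $\Omega$ exceeds $0.45\times0.63>1/4$. Each list is a function of $(Y^T,J^T)$. Applying (2) to every $W(\omega)$ gives, for large $k$,
$$I(S^T;Y^T)\ge N-H(W|Y^T,J^T)\ge\frac N4-|\Omega|\log(2T)\ge\frac N5=\frac{b\epsilon}{10}>A\epsilon.$$
This proves that $D_o(A\epsilon)\ge L/4$.

*The case $S_t=X_t$.* Take $X_t=(W,J^t)$. The distance between $(w,j^t)$ and $(w',j^t)$ is the least number of columns of the corresponding $\Pi_t$ that sum to $w-w'$, capped at $L+1$. If there is no such sum, or if the prefixes differ, the distance is $L+1$. This is a metric.

The batch release $(W\mathbf 1_{\Omega_{j^*}},J^t)$ has distortion at most $1$ and total entropy at most $\epsilon$. At a good time, the first component of $Y_t$ differs from $W$ by a sum of at most $L$ columns. The preceding argument applies with this component in place of $\Pi_tY_t$. ∎

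*Proof of Corollary III.3:* Theorem III.1 gives the upper bound. Theorem III.2 gives $\mathcal P(T,A)\ge\frac14\lfloor\log(T/2)/\log(11A)\rfloor$ for all $A\ge1$. Also $\mathcal P(T,A)\ge1$, as one sees by taking $\epsilon=0$ and a non-deterministic source with $S_t=X_t$. These bounds give the first claim. Setting $A=C$ in them gives the second. ∎

### C. Proof of Theorem III.4

We first prove three lemmas about a single step, with $q$ and $\lambda$ fixed. We use the inequality $h(u)\le(u-1)^2$, and write
$$\Phi(\mu)=\sum_xq(x)\,\rho_\lambda\big(\mu(x)/q(x)\big).$$

**Lemma A.3** (Cost of a release). $\mathrm{KL}(\nu_\mu\|q)+\lambda\,\mathrm{TV}(\nu_\mu,\mu)\le\Phi(\mu)$.

*Proof:* Let $B$ be the set where $h(u)\le\lambda|u-1|$, and let $e=\sum_{x\notin B}|\mu(x)-q(x)|=\|\tilde\mu-\mu\|_1$.

The distribution $\nu_\mu$ lies coordinatewise between $q$ and $\tilde\mu$, and $h$ is monotone on each side of $1$. So
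$$\mathrm{KL}(\nu_\mu\|q)=\sum_x q\,h(\nu_\mu/q)\le\sum_{x\in B}q\,h(u).$$
Also $\|\nu_\mu-\tilde\mu\|_1=|\sum_x(\tilde\mu-\mu)|\le e$, which gives $\mathrm{TV}(\nu_\mu,\mu)\le e$. The claim follows because $\Phi(\mu)=\sum_{x\in B}q\,h(u)+\lambda e$. ∎

**Lemma A.4** (The signal is informative). *Let $\mu$ be a random distribution with finitely many values and mean $q$, and let $Z\sim K_\mu$. Then $\mathbb E\,\Phi(\mu)\le27\,I(\mu;Z)$.*

*Proof:* For each fixed $x$, the variable $u=\mu(x)/q(x)$ has mean $1$.

*Case $\lambda\le1$.* The function $s\mapsto\min\{s,\sqrt{\lambda s}\}$ is increasing and concave, and vanishes at $0$. It is therefore subadditive. Treating points on the same side of $1$ and on opposite sides separately gives
$$(\beta(u)-\beta(u'))^2\le2\lambda|u-u'|.$$
Hence, for all distributions $p,p'\ll q$,
$$\|v_p-v_{p'}\|^2\le4\lambda\,\mathrm{TV}(p,p')\le4.\tag{9}$$

Let $\bar K=\mathbb EK_\mu$, and let $\mu'$ be an independent copy of $\mu$. A mean minimizes expected squared distance, so
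$$\begin{aligned}I(\mu;Z)&\ge\mathbb E\big\|\sqrt{K_\mu}-\sqrt{\bar K}\big\|_2^2\ge\tfrac12\,\mathbb E\big\|\sqrt{K_\mu}-\sqrt{K_{\mu'}}\big\|_2^2\\&=\mathbb E\big[1-e^{-\|v_\mu-v_{\mu'}\|^2/8}\big]\ge\tfrac3{16}\sum_xq(x)\operatorname{Var}\beta(u(x)).\end{aligned}$$
The last step uses (9) and the bound $1-e^{-s}\ge3s/4$ on $[0,1/2]$.

Fix $x$. Let $\xi=\beta(u(x))$ have mean $c$ and variance $\sigma^2$. The function $w(s)=\max\{s,s^2/\lambda\}$ is convex and strictly increasing on $[0,\infty)$, and $|u-1|=w(|\xi|)$. Since $\mathbb Eu=1$, we have $\mathbb E\,w(\xi_+)=\mathbb E\,w(\xi_-)$. If $c\ge0$, then $\xi_-\le|\xi-c|$, and
$$w(c)\le\mathbb E\,w(\xi_+)=\mathbb E\,w(\xi_-)\le\sigma+\sigma^2/\lambda\le w(2\sigma).$$
The case $c<0$ is symmetric. Thus $|c|\le2\sigma$, and $\mathbb E\rho_\lambda(u)\le\mathbb E\xi^2\le5\sigma^2$. It follows that $I(\mu;Z)\ge\frac3{80}\mathbb E\,\Phi(\mu)$.

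*Case $\lambda>1$.* Let $\operatorname{Ent}\xi=\mathbb E[\xi\log\xi]-\mathbb E\xi\log\mathbb E\xi$, which is nonnegative. Dropping the symbol $\perp$ gives
$$I(\mu;Z)=\sum_z\operatorname{Ent}K_\mu(z)\ge\tfrac14\sum_xq(x)\operatorname{Ent}\big(1+\psi(u(x))\big).$$

Fix $x$ and put $\xi=1+\psi(u)$. Let $E$ be the event $\psi(u)<u$. Then $e=\mathbb E[u-\psi(u)]$ satisfies $0\le e\le\mathbb E[u\mathbf 1_E]\le1$. Since $\mathbb E\xi=2-e$,
$$\operatorname{Ent}\xi=\mathbb E[2h(\xi/2)]-2h(1-e/2)\ge\mathbb E[2h(\xi/2)]-\tfrac12\mathbb E[u\mathbf 1_E].$$

Off $E$, we have $\xi=1+u$. The function $2h((1+u)/2)$ and its derivative vanish at $u=1$, and its second derivative is $1/(1+u)$. It is therefore at least $h(u)/2$ for $u\ge1$, and at least $(u-1)^2/4$ for $u\le1$. In both ranges it is at least $h(u)/4$.

On $E$, we have $\log\xi>4\lambda>4$ and $u>1$. Hence
$$2h(\xi/2)\ge\xi(\log\xi-1-\log2)\ge\tfrac12\psi(u)\log\xi=2\lambda u.$$
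Together these give $\operatorname{Ent}\xi\ge\frac14\mathbb E\rho_\lambda(u)$, so $I(\mu;Z)\ge\frac1{16}\mathbb E\,\Phi(\mu)$. ∎

**Lemma A.5** (The signal is stable). *For each $\mu\ll q$, there is a channel $\Gamma_\mu$ with $\mu\Gamma_\mu=K_\mu$ and the following property. For all distributions $\mu'\ll q$, $p\ll\mu$ and $p'\ll\mu'$,*
$$\mathbb E_{Z\sim p\Gamma_\mu}\log\frac{K_\mu(Z)}{K_{\mu'}(Z)}\le10\,(\kappa+\kappa'+\lambda\tau),$$
*where $\kappa=\mathrm{KL}(p\|\mu)$, $\kappa'=\mathrm{KL}(p'\|\mu')$ and $\tau=\mathrm{TV}(p,p')$.*

*Proof: Case $\lambda\le1$.* Let $\Gamma_\mu$ ignore its input. The left side is then $\frac12\|v_\mu-v_{\mu'}\|^2$.

Consider the derivative of $\beta$ with respect to $\sqrt u$. Where $|u-1|<\lambda$, it equals $2\sqrt u\le\sqrt8$. Where $|u-1|>\lambda$, it equals $\sqrt{\lambda u/|u-1|}\le\sqrt2$. Hence
$$\|v_\mu-v_p\|^2\le8\|\sqrt\mu-\sqrt p\|_2^2\le8\kappa,$$
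and likewise $\|v_{\mu'}-v_{p'}\|^2\le8\kappa'$. By (9), the triangle inequality and Cauchy–Schwarz,
$$\|v_\mu-v_{\mu'}\|^2\le(8+8+4)(\kappa+\kappa'+\lambda\tau).$$

*Case $\lambda>1$.* The function $\psi$ is increasing and $1$-Lipschitz. The ratio
$$\frac{\psi(u)}u=\min\left\{1,\frac{4\lambda}{\log(1+\psi(u))}\right\}$$
is nonincreasing, and we give it the value $1$ at $u=0$. Let $\alpha(x)$ and $\alpha'(x)$ be its values at $u=\mu(x)/q(x)$ and $u'=\mu'(x)/q(x)$.

On input $x$, the channel $\Gamma_\mu$ outputs a fresh sample from $q$ with probability $1/4$. It outputs $x$ with probability $\alpha(x)/4$, and $\perp$ otherwise. Then $\mu\Gamma_\mu=K_\mu$.

Put $g=\log(K_\mu/K_{\mu'})$. The Donsker–Varadhan inequality and data processing give $\mathbb E_{p'\Gamma_{\mu'}}g\le\kappa'$. Moreover,
$$\mathbb E_{p\Gamma_\mu}g-\mathbb E_{p'\Gamma_{\mu'}}g=\tfrac14\big(\mathbb E_p[\alpha g]-\mathbb E_{p'}[\alpha'g]\big)-\tfrac14g(\perp)\big(\mathbb E_p\alpha-\mathbb E_{p'}\alpha'\big).\tag{10}$$

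On $\mathcal X$, we have $g=\log(1+\psi(u))-\log(1+\psi(u'))$. It follows that $\alpha g\le4\lambda$ and $\alpha'g\ge-4\lambda$. Monotonicity gives $(\alpha-\alpha')g\le0$. So the function $f=\max\{\alpha g,-4\lambda\}$ satisfies $\alpha g\le f\le\alpha'g$ and $|f|\le4\lambda$. The first term on the right of (10) is therefore at most
$$\tfrac14(\mathbb E_pf-\mathbb E_{p'}f)\le2\lambda\tau.$$

For the second term, let $\theta=\mathrm{TV}(\mu,p)+\tau+\mathrm{TV}(p',\mu')$. Since $\mathbb E_\mu\alpha=\sum_x q\,\psi(u)$ and $\psi$ is increasing and $1$-Lipschitz,
$$|\mathbb E_\mu\alpha-\mathbb E_{\mu'}\alpha'|\le\mathrm{TV}(\mu,\mu')\le\theta.$$
As $K_\mu(\perp)=(3-\mathbb E_\mu\alpha)/4$ and $\alpha,\alpha'\in[0,1]$, we obtain
$$|g(\perp)|\le\theta/2,\qquad|\mathbb E_p\alpha-\mathbb E_{p'}\alpha'|\le2\theta.$$
The second term is thus at most $\theta^2/4$. Pinsker's inequality and Cauchy–Schwarz give $\theta^2\le2(\kappa+\kappa'+\tau)$. Adding the three bounds proves the lemma. ∎

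*Proof of Theorem III.4:* Fix $n$, and write $S=S^n$, $X=X^n$ and $Z=Z^n$. We write $\mu_t(\cdot|S)$ for $\mu_t(\cdot|S^t)$.

*Step 1: the signals pay for the releases.* Given $(S,Y^{t-1},Z^{t-1})$, the pair $(Y_t,Z_t)$ has law $\nu_\mu\otimes K_\mu$, where $\mu=\mu_t(\cdot|S)$. Compare this with the reference law $q_t\otimes p(z_t|z^{t-1})$, which does not depend on $S$. This gives
$$I(S;Y^n)\le I(S;Y^n,Z)\le I(S;Z)+\sum_{t\le n}\mathbb E\,\mathrm{KL}(\nu_\mu\|q_t).$$
Also $\mathbb P(Y_t\ne X_t)=\mathbb E\,\mathrm{TV}(\nu_\mu,\mu)$. Apply Lemma A.3, and then Lemma A.4 conditionally on $Z^{t-1}$. The left side of (1) is then at most
$$I(S;Z)+27\sum_{t\le n}I(S;Z_t|Z^{t-1})=28\,I(S;Z).\tag{11}$$

*Step 2: the batch mapping pays for the signals.* The quantity $I(S;Z)$ depends only on the joint law of $(S,Z)$. To bound it, we may instead generate $Z_t$ by passing $X_t$ through $\Gamma_\mu$. This preserves the joint law, because $X_t$ has law $\mu$ given $(S,Z^{t-1})$.

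Take the replica of Lemma A.2. At each step the signal laws are mutually absolutely continuous, so the filter never rules out a sequence of positive prior probability. In particular, $\mu_t(\cdot|S')\ll q_t$.

Let $k(z|s)$ be the density of $Z$ given $S=s$, and let $\bar k(z)$ be its average over $s$. Then
$$I(S;Z)=\mathbb E\log\frac{k(Z|S')}{\bar k(Z)}+\mathbb E\log\frac{k(Z|S)}{k(Z|S')}.$$
Since $S'$ has the law of $S$, the ratio $k(Z|S')/\bar k(Z)$ has mean $1$ under the product of the laws of $S'$ and $Z$. By the Donsker–Varadhan inequality, the first term is at most
$$I(S';Z)\le I(S';S,X)\le I_n.$$

The second term is a sum of one-step log-likelihood ratios. Let $p_t$ and $p_t'$ be the laws of $X_t$ and $X_t'$ given $(S,S',X^{t-1})$. Conditioning further on $Z^{t-1}$ does not change them. Lemma A.2 gives
$$\mathbb E\,\mathrm{KL}\big(p_t\|\mu_t(\cdot|S)\big)=\kappa_t,\qquad\mathbb E\,\mathrm{KL}\big(p_t'\|\mu_t(\cdot|S')\big)\le\kappa_t,$$
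and $\mathbb E\,\mathrm{TV}(p_t,p_t')\le\mathbb P(X_t\ne X_t')\le2D_t$. Applying Lemma A.5 conditionally on $(S,S',X^{t-1},Z^{t-1})$, we obtain
$$I(S;Z)\le I_n+20\sum_{t\le n}(\kappa_t+\lambda_tD_t)\le21\Big[I_n+\sum_{t\le n}\lambda_tD_t\Big].$$
With (11), this proves (1), since $28\times21<600$.

*Step 3: all privacy levels at once.* Take an optimal batch mapping and let $\gamma>0$. Put $t$ in epoch $j$ if $2^{j-1}<I_t+\gamma\le2^j$. Let $\Delta_j$ be the sum of $D_t+\gamma$ over this epoch, and set $\lambda_t=2^j/\Delta_j$ on it.

For $n$ in epoch $j$, the bracket in (1) is at most $2^j+\sum_{l\le j}2^l=3\cdot2^j$. So $I(S^n;Y^n)\le3600(I_n+\gamma)$, and the expected number of errors in epoch $j$ is at most $1800\Delta_j$. Let $\gamma\to0$. The set of online mappings is compact, and leakage and distortion are continuous on it, so a limit point has the claimed bounds. ∎

### D. Proofs of Propositions IV.1 and IV.2

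*Proof of Proposition IV.1:* Let $W$ be uniform on $[M]$, and let $E$ be an independent event of probability $p=1/(T-1)$. Set $X_1=W$. For $t\ge2$, set $X_t=0$ on $E$ and $X_t=W$ otherwise. This is a Markov chain.

The batch mapping releases zeros on $E$, and releases $X^T$ otherwise. It makes $p$ errors in expectation. Its leakage is at most $\epsilon=(1-p)\log M+\log2$.

Consider an online mapping with leakage at most $\epsilon$. Let $\delta$ be the probability that $W\notin\{Y_1,\dots,Y_T\}$. By (2),
$$\delta\ge p-\frac{\log(4T)}{\log M}.$$
The pair $(X_1,Y_1)$ is independent of $E$. Off $E$, missing $W$ forces an error at each of the last $T-1$ times. Hence
$$\delta\le p\,\mathbb P(Y_1\ne X_1)+\frac1{T-1}\sum_{t\ge2}\mathbb P(Y_t\ne X_t)=p\sum_t\mathbb P(Y_t\ne X_t).$$
For large $M$, the expected number of errors is thus at least $1-\gamma$. ∎

*Proof of Proposition IV.2:* Let $T=2n$. Let $X_1,\dots,X_n$ be independent fair bits, and let $J$ be independent of them and uniform on $[n]$. For $t\le n$, set $S_t=0$. For $t>n$, set $X_t=J$ and $S_t=X_J$.

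The batch mapping replaces $X_J$ by a fresh bit. It has zero leakage and makes $1/2$ error in expectation.

Consider an online mapping with zero leakage. Choose $\tau$ uniformly in $\{n+1,\dots,2n\}$, and guess $X_J$ by $Y_{Y_\tau}$, or by $0$ if $Y_\tau\notin[n]$. The guess is independent of $X_J$, so it errs with probability at least $1/2$. Since $J$ is independent of $(X^n,Y^n)$, this probability is at most
$$\mathbb P(Y_J\ne X_J)+\mathbb P(Y_\tau\ne J)=\frac1n\sum_{t\le T}\mathbb P(Y_t\ne X_t).$$
The distortion is therefore at least $1/4$. ∎
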